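\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Mm}{\mathsf M}
\newcommand{\Nm}{\mathsf N}
\newcommand{\Pm}{\mathsf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Linearization Principle for IGAHD and Other Inertial Algorithms\\ without Strong Convexity}
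\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vskip -12mm

\begin{abstract}
In a recent note, Adly determined the parameters for which the inertial gradient algorithm with Hessian-driven damping (IGAHD) is Schur stable on convex quadratics. He asked how much of this spectral domain survives for non-quadratic objectives, and what happens on its boundary. For convex functions with a uniformly continuous Hessian, we recover the whole domain. Once the energy falls below a threshold that depends neither on the dimension nor on the distance to the solutions, the residual is $O(k^{-2})$ and the iterates converge weakly. The threshold cannot be removed, and the statement fails on the boundary of the domain and beyond it.

This follows from a linearization principle at arbitrarily degenerate minimizers, valid for explicit multistage inertial schemes with vanishing damping and nonnegative weights. Besides spectral stability, it requires the positivity of one explicit number $\gamma$, which is automatic for IGAHD. When $\gamma<0$ the principle fails. The sign of $\gamma$ also decides which of these schemes are globally accelerated for small step sizes. In particular, those built on a symplectic integrator, or on an integrator of order at least two, never are.
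\end{abstract}

\tableofcontents

%=====================================================
\section{Introduction}\label{sec:intro}
%=====================================================
Inertial algorithms are commonly tuned on quadratic functions, where they split into scalar linear recurrences. Near a minimizer with positive definite Hessian, this practice is justified by linearization, as in Polyak's analysis of the heavy ball \cite{Polyak}. Algorithms with vanishing damping $\alpha/k$, however, are designed for convex functions that are not strongly convex. Their limiting recurrence has a double root at $1$ on the kernel of the Hessian, and the classical argument does not apply.

The algorithm IGAHD of Attouch, Chbani, Fadili and Riahi \cite{AFCR} shows the resulting gap. Let $s\leq1/L$ be its step size, $\beta$ its Hessian damping parameter, and $q=sL$. The rate $O(k^{-2})$ for convex functions with $L$-Lipschitz gradient was proved in \cite{AFCR} for $\beta/\sqrt s<2$, and weak convergence for $\alpha>3$ in \cite{ACFR}. Adly \cite{Adly} extended both results to $0<\beta/\sqrt s<(1+\sqrt{1+q(1-q)})/q$. He also showed that the limiting recurrence is Schur stable for every curvature in $(0,L]$ exactly on the strictly larger domain
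\begin{equation}\label{eq:T}
\frac{\beta}{\sqrt s}<T(q):=
\begin{cases}
\dfrac{4-3q}{2q(1-q)},&0<q\leq 2/3,\\[2mm]
9/2,&2/3\leq q\leq1.
\end{cases}
\end{equation}
His note ends with two questions. How does the quadratic recurrence behave on the boundary of this domain? Can another Lyapunov function recover the domain, in part or in full, for non-quadratic functions?

We answer both. For convex functions with a uniformly continuous Hessian, \eqref{eq:T} is necessary and sufficient for accelerated convergence from all states of small energy. No growth condition or uniqueness of the minimizer is assumed. Moreover, for \emph{arbitrary} $s$ and $\beta$, every strongly convergent IGAHD sequence on a $C^2$ convex function is accelerated, unless the spectrum of the Hessian at its limit contains one of at most three explicit numbers.

These are instances of a general principle. To a multistage inertial scheme we attach a number $\gamma$, equal to its numerical dissipation minus a worst-case quadrature error. If $\gamma>0$, spectral stability implies local acceleration on convex functions. If $\gamma<0$, there are smooth convex counterexamples of arbitrarily small curvature and energy, even when the scheme is stable on all quadratics in the class.

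The difficulty is that the velocity can be much larger than the gradient, while the dissipation available against discretization errors is the squared gradient. A Taylor remainder that is small relative to the velocity is therefore not small enough. We use convexity to obtain a better remainder, and we linearize the recurrence satisfied by the \emph{gradients} rather than by the iterates. This leads to a Lyapunov function whose coefficients are polynomials in the Hessian.

The closest local results concern linear rates, under strong convexity \cite{Polyak,Liu} or under the Polyak--{\L}ojasiewicz inequality \cite{FengYuan}. Cycles that defeat a quadratic tuning globally were found in \cite{LRP,GTD}. Direct Runge--Kutta discretizations of order $p$ were studied in \cite{ZMSJ}, where a horizon-dependent step and bounds on higher derivatives give the rate $O(N^{-2p/(p+1)})$. The tools that we borrow are listed in Section~\ref{sec:scope}.

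Section~\ref{sec:setting} describes the schemes and states the results. Section~\ref{sec:local} derives the recurrence for the gradients, and Section~\ref{sec:increment} computes the energy increment. Section~\ref{sec:positivity} builds the Lyapunov function and proves the principle. Section~\ref{sec:comparison} proves its sharpness and treats IGAHD. Section~\ref{sec:scope} discusses the limits of the results.

%=====================================================
\section{Setting and spectral parameter condition}\label{sec:setting}
%=====================================================
Throughout, $f$ is a convex differentiable function on a real Hilbert space $\Hc$, with a nonempty set of minimizers $X^\star$ and minimum $f^\star$. A \emph{modulus} is a nondecreasing function $\omega:\R_+\to\R_+$ with $\omega(0+)=0$. We write $f\in\Fc_{L,\omega}$ if, in addition, $f$ is $C^2$ and
$$
\norm{\nabla^2f(x)}\leq L,\qquad
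\norm{\nabla^2f(x)-\nabla^2f(y)}\leq\omega(\norm{x-y})\qquad(x,y\in\Hc).
$$
The space $\Hc$ is arbitrary in this definition. For $\alpha\geq3$, $s>0$, $\beta\geq0$ and $k\geq1$, IGAHD can be written
\begin{equation}\label{eq:igahd}
\left\{
\begin{aligned}
u_k&=\Bigl(1-\frac\alpha k\Bigr)(x_k-x_{k-1})+\beta\sqrt s\Bigl(1-\frac1k\Bigr)\nabla f(x_{k-1}),\\
y_k&=x_k+u_k-\beta\sqrt s\,\nabla f(x_k),\\
x_{k+1}&=y_k-s\nabla f(y_k).
\end{aligned}\right.
\end{equation}
We regard it as one of the following explicit schemes of Runge--Kutta--Nystr\"om type:
\begin{equation}\label{eq:scheme}
\left\{
\begin{aligned}
y_k^i&=x_k+c_iu_k-\textstyle\sum_{l<i}A_{il}(k)g_k^l,\qquad g_k^i=\nabla f(y_k^i),\qquad 1\leq i\leq m,\\
x_{k+1}&=x_k+u_k-\textstyle\sum_ib_i(k)g_k^i,\\
u_{k+1}&=a(k)u_k-\textstyle\sum_is_i(k)g_k^i.
\end{aligned}\right.
\end{equation}
The standing assumptions are:
\begin{enumerate}[label=\textup{(H\arabic*)},itemsep=0pt]
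\item $c_1\in[0,1]$, and $c_i\in(0,1]$ for $i\geq2$.
\item The other coefficients are smooth functions of $1/k\in[0,1]$, and $a(k)=1-\alpha/k+O(k^{-2})$ with $\alpha\geq3$.
\item The limits $A_{il},b_i,s_i$ as $k\to\infty$ satisfy $s_i\geq0$ and $s:=\sum_is_i>0$.
\end{enumerate}
A trajectory may start at any index $j\geq1$. Replacing all coefficients by their limits gives the \emph{limit scheme}. On $f(x)=\lambda x^2/2$, it multiplies $(x,u)^\top$ by the modal matrix
\begin{equation}\label{eq:modal}
\Mm(\lambda)=\begin{pmatrix}1&1\\0&1\end{pmatrix}
-\lambda\sum_i\begin{pmatrix}b_i\\ s_i\end{pmatrix}\ell_i(\lambda),
\qquad
\ell_i(\lambda)=(1,c_i)-\lambda\sum_{l<i}A_{il}\ell_l(\lambda).
\end{equation}
A number $\lambda>0$ is \emph{stable} if both eigenvalues of $\Mm(\lambda)$ have modulus less than one. It is \emph{nonresonant} if neither has modulus one. Finally, set $b=\sum_ib_i$, $\theta_i=s_i/s$, and
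\begin{equation}\label{eq:gamma}
\kappa:=\max_{0\leq t\leq1}\Bigl(\sum_{i:\,c_i\leq t}\theta_i-t\Bigr),
\qquad
\gamma:=b-s\Bigl(\frac12+\kappa\Bigr).
\end{equation}

Algorithm \eqref{eq:igahd} corresponds to $m=2$, $(c_1,c_2)=(0,1)$, $A_{21}=b_1=\beta\sqrt s$, $b_2=s$, and
$$
a(k)=1-\frac{\alpha}{k+1},\qquad s_1(k)=-\frac{(\alpha-1)\beta\sqrt s}{k+1},\qquad s_2(k)=s\,a(k).
$$
Hence $\kappa=0$ and $\gamma=\beta\sqrt s+s/2>0$. With $q=s\lambda$ and $d=\beta\sqrt s\,\lambda$, the characteristic polynomial of $\Mm(\lambda)$ is
\begin{equation}\label{eq:charpoly}
r^2-(1-q)(2-d)r+(1-q)(1-d),
\end{equation}
which is the one studied in \cite{Adly}.

The mechanical energy of a trajectory of \eqref{eq:scheme} is
$$
W_k:=f(x_k)-f^\star+\frac1{2s}\norm{u_k}^2 .
$$
We call the trajectory \emph{accelerated} if $(x_k)$ converges weakly to a point of $X^\star$,
$$
W_k=O(k^{-2}),\qquad
\sum_kk^2\Bigl(\norm{\nabla f(x_k)}^2+\sum_i\norm{g_k^i}^2\Bigr)<+\infty,
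$$
and, when $\alpha>3$, $W_k=o(k^{-2})$. The quantitative form of the rate will be
\begin{equation}\label{eq:quant}
k^2W_k+\norm{x_k-x^\star}^2\leq C\bigl(j^2W_j+\norm{x_j-x^\star}^2\bigr)
\qquad(k\geq j,\ x^\star\in X^\star).
\end{equation}

Our main result is the following linearization principle.

\begin{theorem}\label{thm:main}
Consider a scheme \eqref{eq:scheme} with $\gamma>0$.
\begin{enumerate}[leftmargin=*,label=\textup{(\roman*)}]
\item Suppose that every $\lambda\in(0,L]$ is stable, and let $\omega$ be a modulus. There are $\eta,C>0$, depending only on the scheme, $L$ and $\omega$, with the following property. If $f\in\Fc_{L,\omega}$ and $W_j\leq\eta$ for some $j$, then the trajectory is accelerated and satisfies \eqref{eq:quant}.
\item Let $f$ be $C^2$ near $\bar x\in X^\star$, and suppose that the positive points of the spectrum of $\nabla^2f(\bar x)$ are stable. Then all trajectories with $(x_1,u_1)$ in some neighborhood of $(\bar x,0)$ are accelerated and satisfy \eqref{eq:quant} with $j=1$.
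\item Let $f$ be $C^2$ near $\bar x\in X^\star$, and suppose only that these points are nonresonant. Then every trajectory with $(x_k,u_k)\to(\bar x,0)$ strongly is accelerated.
\item Let $Q$ be a bounded self-adjoint positive semidefinite operator whose positive spectral points are stable. There are $\eps,C>0$ such that, if $\nabla f-Q$ is $\eps$-Lipschitz on $\Hc$, every trajectory is accelerated and satisfies \eqref{eq:quant}.
\end{enumerate}
\end{theorem}

Up to equality cases, both conditions on the scheme in part (i) are necessary.

\begin{theorem}\label{thm:sharp}
Let $L>0$. Suppose that $\gamma<0$, or that $\Mm(\lambda)$ has spectral radius greater than one for some $\lambda\in(0,L]$. Let $M,\eta>0$ and $\omega(t)=Mt$. Then there are a $C^\infty$ function $f\in\Fc_{L,\omega}$ on $\R^2$, an index $j$, and a trajectory $(x_k,u_k)_{k\geq j}$ such that
$$
W_j\leq\eta\qquad\text{and}\qquad\inf_{k\geq j}W_k>0 .
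$$
\end{theorem}

For IGAHD, the equality case can be decided as well.

\begin{theorem}\label{thm:igahd}
Let $\alpha\geq3$ and $\beta\geq0$.
\begin{enumerate}[leftmargin=*,label=\textup{(\roman*)}]
\item Let $0<s\leq1/L$, and let $\omega$ be a modulus. Then $\beta/\sqrt s<T(sL)$ if and only if there is $\eta>0$ such that, for every $f\in\Fc_{L,\omega}$, every sequence \eqref{eq:igahd} with
$$
f(x_j)-f^\star+L\norm{x_j-x_{j-1}}^2\leq\eta\quad\text{for some }j\geq1
$$
is accelerated.
\item Let $s>0$ be arbitrary and let $f$ be $C^2$. If a sequence \eqref{eq:igahd} converges strongly to $\bar x$, then it is accelerated, unless the spectrum of $\nabla^2f(\bar x)$ contains a solution $\lambda>0$ of
\begin{equation}\label{eq:resonance}
(1-s\lambda)(2\beta\sqrt s\,\lambda-3)=1
\qquad\text{or}\qquad
(1-s\lambda)(1-\beta\sqrt s\,\lambda)=1 .
\end{equation}
\end{enumerate}
\end{theorem}

For an $M$-Lipschitz Hessian, apply part (i) to $x\mapsto M^2L^{-3}f(Lx/M)$. This gives $\eta=\eta_0L^3/M^2$, where $\eta_0$ depends only on $\alpha$, $sL$ and $\beta/\sqrt s$. The restriction on the energy thus disappears in the quadratic limit $M\to0$.

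%=====================================================
\section{The local estimate: a linear recurrence for the gradients}\label{sec:local}
%=====================================================
Write $\Bc(x,z)=f(x)-f(z)-\inner{\nabla f(z)}{x-z}\geq0$. The first lemma bounds the deviation of the gradient from an affine function along a segment. It applies Glaeser's inequality for nonnegative functions \cite{Glaeser} to a Jensen gap of $f$.

\begin{lemma}\label{lem:jensen}
Let $H$ be a bounded linear operator, and suppose that $\nabla f-H$ is $\eps$-Lipschitz on the closed ball of center $x$ and radius $2\norm{x'-x}$. For $c\in[0,1]$, set $x_c=(1-c)x+cx'$ and
$$
e=(1-c)\nabla f(x)+c\nabla f(x')-\nabla f(x_c).
$$
Then $\norm e\leq2\eps\norm{x'-x}$ and, for every $z\in\Hc$,
\begin{equation}\label{eq:jensen}
\norm e^2\leq4\eps\bigl(\Bc(x,z)+\Bc(x',z)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
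By convexity, the function
$$
\psi(y)=(1-c)f(x+y)+cf(x'+y)-f(x_c+y)
$$
is nonnegative. The expression for $\nabla\psi$ is unchanged when $\nabla f$ is replaced by $\nabla f-H$. Hence $e=\nabla\psi(0)$ satisfies the first bound, and $\nabla\psi$ is $2\eps$-Lipschitz for $\norm y\leq\norm{x'-x}$. The point $-e/(2\eps)$ lies in this ball, so the descent lemma gives
$$
0\leq\psi\Bigl(-\frac e{2\eps}\Bigr)\leq\psi(0)-\frac{\norm e^2}{4\eps}.
$$
Finally, $\psi(0)=(1-c)\Bc(x,z)+c\Bc(x',z)-\Bc(x_c,z)\leq\Bc(x,z)+\Bc(x',z)$.
\end{proof}

Fix a compact set $\Sigma\subset\R_+$ containing $0$, and put $L'=1+\max\Sigma$. Consider a trajectory and a sequence of bounded self-adjoint operators $H_k$ with spectra in $\Sigma$. These operators will be chosen in the proof of Theorem~\ref{thm:main}. Set
\begin{gather*}
G_k=\nabla f(x_k),\qquad D_k=\nabla f(x_k+u_k)-G_k,\qquad Z_k=(G_k,D_k)^\top\in\Hc^2,\qquad r_k=\norm{u_k}+\norm{G_k},\\
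p_k=x_{k+1}-x_k,\qquad\sigma_k=\inner{G_{k+1}-G_k}{p_k}\geq0,\qquad
\Gamma_k=\norm{Z_k}^2+\sigma_k+\sigma_{k+1}.
\end{gather*}
Given $\eps\in(0,1)$, we call the index $k$ \emph{regular} if
\begin{equation}\label{eq:regular}
\norm{H_{k+1}-H_k}\leq\eps
\quad\text{and}\quad
\nabla f-H_k\text{ is $\eps$-Lipschitz on }\{y:\norm{y-x_k}\leq r_k/\eps\}.
\end{equation}
In Sections~\ref{sec:local} and~\ref{sec:increment}, the constants $C$ and those in $O(\cdot)$ depend only on the scheme and on $\Sigma$. The number $\eps$ is assumed small in terms of the same data.

At a regular index, $\nabla f$ is $L'$-Lipschitz on the ball in \eqref{eq:regular}. Induction over the stages shows that all points computed in steps $k$ and $k+1$ lie within $Cr_k$ of $x_k$, and that their gradients are $O(r_k)$. The same holds for the auxiliary points used below, so all of them lie in that ball. The descent lemma at $x_k$ gives $\norm{G_k}^2\leq2L'(f(x_k)-f^\star)$, hence $r_k^2\leq CW_k$. Since $f(x_{k+1})\leq f(x_k)+\inner{G_{k+1}}{p_k}$, we obtain
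\begin{equation}\label{eq:onestep}
W_{k+1}+\norm{p_k}^2+\Gamma_k\leq CW_k\qquad\text{at every regular index }k\geq1 .
\end{equation}

The next proposition shows that $Z_k$ follows the modal recurrence, with an error controlled by $\Gamma_k$ rather than by $\norm{u_k}^2$.

\begin{proposition}\label{prop:linear}
Let $k\geq1/\eps$ be regular, and put $a=a(k)$. For $t\in[0,1+a]$ and $w=O(\sqrt{\Gamma_k})$,
\begin{equation}\label{eq:affine}
\nabla f(x_k+tu_k+w)=G_k+tD_k+H_kw+O\bigl(\sqrt{\eps\Gamma_k}\bigr).
\end{equation}
Consequently,
\begin{equation}\label{eq:linear}
g_k^i=\ell_i(H_k)Z_k+O\bigl(\sqrt{\eps\Gamma_k}\bigr),
\qquad
Z_{k+1}=\Mm(H_k)Z_k+O\bigl(\sqrt{\eps\Gamma_k}\bigr).
\end{equation}
\end{proposition}

\begin{proof}
For small $\eps$ we have $0\leq a\leq1$. Let $x'=x_k+(1+a)u_k$, and let $N$ be the maximum of $\norm{\nabla f}$ on the segment $[x_k,x']$. The points $y_k^i$ and $y_{k+1}^i$ differ from the points $x_k+c_iu_k$ and $x_k+(1+ac_i)u_k$ of this segment by bounded linear combinations of earlier stage gradients of these two steps. By induction, all these gradients are $O(N)$. It follows that $v:=x'-x_{k+2}$ is $O(N)$.

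For any $z$, the Lipschitz bound on $\nabla f$ gives
$$
\Bc(x_{k+2}+v,z)+\Bc(x_{k+2}-v,z)\leq2\Bc(x_{k+2},z)+L'\norm v^2 .
$$
Also $\sigma_k=\Bc(x_k,x_{k+1})+\Bc(x_{k+1},x_k)$, and likewise for $\sigma_{k+1}$. Therefore
$$
\Bc(x_k,x_{k+1})+\Bc(x',x_{k+1})\leq\sigma_k+2\sigma_{k+1}+CN^2 .
$$
Apply Lemma~\ref{lem:jensen} with $z=x_{k+1}$. The map $t\mapsto\nabla f(x_k+tu_k)$ differs from its affine interpolant on $[0,1+a]$ by at most
$$
E:=C\sqrt{\eps(\sigma_k+\sigma_{k+1}+N^2)} .
$$
Taking $t=1$ shows that the slope of the interpolant is within $E$ of $D_k$. Thus
$$
\norm{\nabla f(x_k+tu_k)-G_k-tD_k}\leq3E\qquad(0\leq t\leq1+a).
$$
In particular $N\leq3\norm{Z_k}+3E$. For small $\eps$, this gives $N^2\leq C\Gamma_k$, and hence $E\leq C\sqrt{\eps\Gamma_k}$. A further displacement $w$ changes the gradient by $H_kw$, up to an error at most $\eps\norm w$. This proves \eqref{eq:affine}.

The coefficients differ from their limits by $O(1/k)=O(\eps)$. Applying \eqref{eq:affine} successively to $y_k^1,\dots,y_k^m$ gives the first formula in \eqref{eq:linear}. Applying it to $x_{k+1}$ with $t=1$, and to $x_{k+1}+u_{k+1}$ with $t=1+a$, gives
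$$
G_{k+1}=G_k+D_k-H_k\sum_ib_ig_k^i+O\bigl(\sqrt{\eps\Gamma_k}\bigr),\qquad
D_{k+1}=D_k-H_k\sum_is_ig_k^i+O\bigl(\sqrt{\eps\Gamma_k}\bigr).
$$
By \eqref{eq:modal}, this is the second formula.
\end{proof}

%=====================================================
\section{The Lyapunov increment}\label{sec:increment}
%=====================================================
Assume $\gamma>0$. Fix $\delta=\min\{1/2,\gamma/(6s)\}$ and define
\begin{equation}\label{eq:U}
U_k:=W_k-(\kappa+3\delta)\inner{G_k}{u_k}-\delta\sigma_k,
\qquad
R_k:=\frac{\Gamma_k}k+\frac{\norm{u_k}\sqrt{\Gamma_k}}k+\frac{\norm{u_k}^2}{k^2}.
\end{equation}

The increment of $U_k$ reduces to a quadratic form in $Z_k$. We only need one entry of this form, at curvature zero.

\begin{proposition}\label{prop:increment}
There is a symmetric $2\times2$ matrix polynomial $\Nm$, depending only on the scheme, such that $\Nm(0)_{11}\leq-\gamma/2$ and, at every regular index $k\geq1/\eps$,
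\begin{equation}\label{eq:increment}
U_{k+1}-U_k\leq\inner{\Nm(H_k)Z_k}{Z_k}-\delta(\sigma_k+\sigma_{k+1})
-\frac{\alpha}{sk}\norm{u_k}^2+O\bigl(\sqrt\eps\,\Gamma_k+R_k\bigr).
\end{equation}
\end{proposition}

\begin{proof}
We omit the index $k$ when convenient, and set
$$
w=\sum_ib_i(k)g^i,\qquad h=\sum_i\theta_ig^i .
$$
Then $p=u-w$ and $u_{k+1}=a(k)u-sh+O(\sqrt\Gamma/k)$.

Let $[\nu]$ denote any quantity of the form $\inner{\mathsf S(H_k)Z}{Z}+O(\sqrt\eps\,\Gamma)$, where $\mathsf S$ is a symmetric matrix polynomial depending only on the scheme and $\mathsf S(0)_{11}=\nu$. Consider a point $x+tu+\sum_i\beta_i(k)g^i$, with $t\in[0,1]$ fixed and $\beta_i(k)=\beta_i+O(1/k)$. By Proposition~\ref{prop:linear}, the gradient at this point equals $\ell(H_k)Z+O(\sqrt{\eps\Gamma})$, for a polynomial row vector $\ell$ with $\ell(0)=(1,t)$. Hence the inner product of any two such gradients is $[1]$.

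Expanding the kinetic energy and using $u=p+w$, we obtain
\begin{align}
\frac{\norm{u_{k+1}}^2-\norm u^2}{2s}
&=-\frac\alpha{sk}\norm u^2-\inner hp-\inner hw+\frac s2\norm h^2+O(R_k)\notag\\
&=-\frac\alpha{sk}\norm u^2-\inner hp+\Bigl[\frac s2-b\Bigr]+O(R_k).\label{eq:kinetic}
\end{align}

For the potential energy, let $\varphi(t)=f(x+tp)$ and $c_i'=(1-\delta)c_i$. We have
$$
y^i-(x+c_i'p)=\delta c_ip+w^i,\qquad w^i:=c_iw-\sum_{l<i}A_{il}(k)g^l .
$$
If $c_i>0$, the monotonicity of $\nabla f$ gives
$$
\inner{g^i}p\geq\varphi'(c_i')-\frac1{\delta c_i}\inner{g^i-\nabla f(x+c_i'p)}{w^i}=\varphi'(c_i')+[0].
$$
If $c_i=0$, then $y^i=x$ by (H1), and $\inner{g^i}p=\varphi'(0)$. Since $\varphi'$ is Lipschitz on $[0,1]$,
$$
\varphi(1)-\varphi(0)-\sum_i\theta_i\varphi'(c_i')
=\int_0^1\Bigl(\sum_{i:\,c_i'\leq t}\theta_i-t\Bigr)\varphi''(t)\,dt .
$$
The kernel is at most $\kappa+\delta$, because $c_i'\leq t$ implies $c_i\leq\min\{t+\delta,1\}$. Moreover, $\varphi''\geq0$ and $\int_0^1\varphi''=\sigma_k$. Therefore
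\begin{equation}\label{eq:potential}
f(x_{k+1})-f(x_k)-\inner hp\leq(\kappa+\delta)\sigma_k+[0].
\end{equation}

Finally,
\begin{align}
\inner{G_{k+1}}{u_{k+1}}-\inner{G_k}{u_k}
&=\sigma_k+\inner{G_{k+1}-G_k}w-s\inner{G_{k+1}}h+O(R_k)\notag\\
&=\sigma_k+[-s]+O(R_k).\label{eq:virial}
\end{align}
Combine \eqref{eq:kinetic}--\eqref{eq:virial} according to \eqref{eq:U}. The terms in $\sigma_k$ and $\sigma_{k+1}$ add up to $-\delta(\sigma_k+\sigma_{k+1})$. The brackets add up to
$$
\Bigl[\frac s2-b+(\kappa+3\delta)s\Bigr]=[-\gamma+3\delta s],
$$
and $3\delta s\leq\gamma/2$.
\end{proof}

%=====================================================
\section{Positivity of the dissipation and proof of the principle}\label{sec:positivity}
%=====================================================
The form $\Nm$ need not be negative. The spectral hypothesis allows us to correct it by a telescoping term, uniformly down to curvature zero.

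\begin{lemma}\label{lem:stein}
Suppose that every $\lambda\in\Sigma\setminus\{0\}$ is nonresonant. Then there are a symmetric matrix polynomial $\Pm$ and $c_0>0$ such that
\begin{equation}\label{eq:stein}
\Mm^\top\Pm\Mm-\Pm+\Nm\preceq-c_0I\qquad\text{on }\Sigma .
\end{equation}
If these $\lambda$ are all stable and $\Lambda>0$ is given, we may also require $\Pm\succ\Lambda I$ on $\Sigma$.
\end{lemma}

\begin{proof}
We first solve the strict inequalities at each point of $\Sigma$. At $\lambda=0$, the modal map is $(g,d)\mapsto(g+d,d)$. Take the quadratic form
$$
(\Lambda+1)(g^2+d^2)-tgd+t^2d^2\ \geq\ \bigl(\Lambda+\tfrac34\bigr)(g^2+d^2).
$$
Its increment under the modal map is $(\Lambda+1)(2gd+d^2)-td^2$. After adding $\Nm(0)$, the coefficient of $g^2$ is negative, that of $gd$ is independent of $t$, and that of $d^2$ tends to $-\infty$ with $t$. The sum is thus negative definite for large $t$.

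At $\lambda>0$, write $z=z_-+z_+$, where $z_-$ and $z_+$ lie in the spectral subspaces of $\Mm=\Mm(\lambda)$ for the eigenvalues inside and outside the unit circle. The form
$$
\sum_{n\geq0}|\Mm^nz_-|^2-\sum_{n\geq1}|\Mm^{-n}z_+|^2
$$
has increment $-|z_-|^2-|z_+|^2$, and it is positive definite when $\lambda$ is stable. A large multiple of it satisfies the requirements.

Each pointwise solution remains valid in a neighborhood, and the requirements are convex in $\Pm$. A partition of unity gives a continuous solution on $\Sigma$. By compactness, the inequalities hold with a uniform margin. They therefore persist for a sufficiently close polynomial approximation.
\end{proof}

For $x^\star\in X^\star$, put $z_k=x_k-x^\star$ and $\mu=(\alpha+1)/2$. Our Lyapunov functions are
\begin{equation}\label{eq:energies}
\Wc_k:=U_k+\inner{\Pm(H_k)Z_k}{Z_k},
\qquad
\Ec_k:=k^2\Wc_k+\frac\mu s\Bigl(k\inner{z_k}{u_k}+\frac{\alpha-1}2\norm{z_k}^2\Bigr).
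\end{equation}
We also write $S_k:=W_k+\norm{z_k}^2/k^2$.

\begin{proposition}\label{prop:energy}
Suppose that $\gamma>0$ and that every $\lambda\in\Sigma\setminus\{0\}$ is nonresonant. One can choose $\Pm$ and positive constants $\eps,c,C,k_0$, depending only on the scheme and $\Sigma$, so that at every regular index $k\geq k_0$
\begin{align}
|\Wc_k-W_k|&\leq C\bigl(\Gamma_k+\sqrt{\Gamma_kW_k}\bigr),\label{eq:close}\\
\Wc_{k+1}-\Wc_k&\leq-c\,\Gamma_k,\label{eq:Wdec}\\
\Ec_{k+1}-\Ec_k&\leq-c\,k^2\Gamma_k-\frac{\alpha-3}2\,kW_k+CS_k.\label{eq:Edec}
\end{align}
If every $\lambda\in\Sigma\setminus\{0\}$ is stable, one can also ensure that
\begin{equation}\label{eq:coercive}
\Wc_k\geq W_k-\frac{\norm{u_k}^2}{36s}\geq\frac{W_k}2 .
\end{equation}
\end{proposition}

\begin{proof}
By the first bound of Lemma~\ref{lem:jensen}, the gradient is $O(\norm{Z_k}+\eps\norm{u_k})$ on $[x_k,x_k+u_k]$. By induction over the stages, the same bound holds for each $g_k^i$ and for $G_{k+1}$. Hence
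$$
|U_k-W_k|\leq C_1\bigl(\norm{Z_k}^2+\norm{Z_k}\norm{u_k}+\eps\norm{u_k}^2\bigr),
$$
with $C_1$ independent of $\eps$. Take $\Pm$ from Lemma~\ref{lem:stein}, with $\Lambda=C_1+18sC_1^2$ in the stable case. By the spectral theorem, its matrix inequalities remain valid on $\Hc^2$ when $\lambda$ is replaced by $H_k$. Young's inequality then gives \eqref{eq:coercive} as soon as $C_1\eps\leq1/(72s)$. From now on, constants may depend on $\Pm$. Estimate \eqref{eq:close} follows directly from the definitions.

Since $\Pm$ is a polynomial, $\norm{\Pm(H_{k+1})-\Pm(H_k)}=O(\eps)$. By \eqref{eq:linear}, the increment of $\inner{\Pm(H_k)Z_k}{Z_k}$ is
$$
\inner{(\Mm^\top\Pm\Mm-\Pm)(H_k)Z_k}{Z_k}+O(\sqrt\eps\,\Gamma_k).
$$
Add this to \eqref{eq:increment} and use \eqref{eq:stein}. We now fix $\eps$ small enough and then $k_0\geq1/\eps$ large enough. Young's inequality applied to $R_k$ gives
\begin{equation}\label{eq:Wprecise}
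\Wc_{k+1}-\Wc_k\leq-2c\,\Gamma_k-\frac\alpha{sk}\norm{u_k}^2+\frac C{k^2}\norm{u_k}^2,
\qquad c=\tfrac14\min\{c_0,\delta\}.
\end{equation}
This implies \eqref{eq:Wdec} after increasing $k_0$.

It remains to prove \eqref{eq:Edec}. Put $Y_k=k\Gamma_k+k\sqrt{\Gamma_kS_k}+S_k$. Multiply \eqref{eq:Wprecise} by $(k+1)^2$, add $(2k+1)\Wc_k$, and use \eqref{eq:close}:
\begin{equation}\label{eq:weighted}
(k+1)^2\Wc_{k+1}-k^2\Wc_k\leq-2ck^2\Gamma_k+2k\bigl(f(x_k)-f^\star\bigr)-\frac{\alpha-1}s\,k\norm{u_k}^2+O(Y_k).
\end{equation}
With $h_k=\sum_i\theta_ig_k^i$, the scheme gives
\begin{align*}
\inner{z_k}{(k+1)u_{k+1}-ku_k}&=-(\alpha-1)\inner{z_k}{u_k}-ks\inner{z_k}{h_k}+O(Y_k),\\
(k+1)\inner{p_k}{u_{k+1}}&=k\norm{u_k}^2+O(Y_k),\\
\tfrac12\norm{z_{k+1}}^2-\tfrac12\norm{z_k}^2&=\inner{z_k}{u_k}+O(Y_k).
\end{align*}
The increment of the parenthesis in \eqref{eq:energies} is therefore $k\norm{u_k}^2-ks\inner{z_k}{h_k}+O(Y_k)$. By convexity,
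$$
\inner{g_k^i}{z_k}\geq f(y_k^i)-f^\star-\inner{g_k^i}{y_k^i-x_k}
\geq f(x_k)-f^\star-\inner{g_k^i-G_k}{y_k^i-x_k}.
$$
The last inner product is $O(Y_k/k)$. As $\theta_i\geq0$, we get $k\inner{z_k}{h_k}\geq k(f(x_k)-f^\star)-CY_k$. Together with \eqref{eq:weighted}, this yields
$$
\Ec_{k+1}-\Ec_k\leq-2ck^2\Gamma_k-(\mu-2)k\bigl(f(x_k)-f^\star\bigr)-\frac{\alpha-1-\mu}s\,k\norm{u_k}^2+CY_k .
$$
We have $\mu-2=\alpha-1-\mu=(\alpha-3)/2$, and $CY_k\leq ck^2\Gamma_k+C'S_k$ for large $k$. This proves \eqref{eq:Edec}.
\end{proof}

In the stable case, these inequalities control the trajectory for as long as its indices are regular.

\begin{corollary}\label{cor:apriori}
In the stable case of Proposition~\ref{prop:energy}, there is $C$, depending only on the scheme and $\Sigma$, such that whenever $1\leq j\leq n$ and the indices $j,\dots,n-1$ are regular,
$$
W_n\leq CW_j,\qquad n^2S_n\leq Cj^2S_j .
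$$
\end{corollary}

\begin{proof}
By \eqref{eq:onestep}, a regular step multiplies $W_k$ and $k^2S_k$ by at most a constant. We may thus discard the last step and a bounded number of initial steps. So assume that $n$ is also regular and that $j$ exceeds a large constant, at least $\max\{k_0,\mu\}$. By \eqref{eq:onestep}, \eqref{eq:close}, \eqref{eq:Wdec} and \eqref{eq:coercive},
$$
W_n\leq2\Wc_n\leq2\Wc_j\leq CW_j .
$$

For the second bound, set $v_k=\mu z_k+ku_k$, and define $B\geq0$ by
$$
B^2=\mu^2\norm{z_j}^2+\max_{j\leq k\leq n}\Bigl\{2sk^2\bigl(f(x_k)-f^\star\bigr)+\norm{v_k}^2+2sc\sum_{i=j}^{k-1}i^2\Gamma_i\Bigr\}.
$$
Since $p_k=u_k+O(\sqrt{\Gamma_k})$,
$$
\mu z_{k+1}=\Bigl(1-\frac\mu k\Bigr)\mu z_k+\frac\mu kv_k+O\bigl(\sqrt{\Gamma_k}\bigr).
$$
By induction and the Cauchy--Schwarz inequality, for $j\leq k\leq n$,
$$
\mu\norm{z_k}\leq B+C\sum_{i=j}^{k-1}\sqrt{\Gamma_i}\leq\bigl(1+Cj^{-1/2}\bigr)B\leq2B .
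$$
Hence $k\norm{u_k}\leq3B$ and $k^2S_k\leq CB^2$. From \eqref{eq:coercive} and $\mu\leq\alpha-1$,
$$
2s\Ec_k\geq2sk^2\bigl(f(x_k)-f^\star\bigr)+\norm{v_k}^2-\frac{k^2\norm{u_k}^2}{18}.
$$
Summing \eqref{eq:Edec} from $j$ to $k-1$ and maximizing over $k$, we find
$$
B^2\leq\mu^2\norm{z_j}^2+2s\Ec_j+\Bigl(\frac12+\frac Cj\Bigr)B^2 .
$$
Since $j$ is large and $\Ec_j\leq Cj^2S_j$, it follows that $B^2\leq Cj^2S_j$.
\end{proof}

To prove the theorem, we choose $\Sigma$ and $(H_k)$ in each of its four situations.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that, in every case,
\begin{equation}\label{eq:goal}
\text{all large indices are regular,}\qquad W_k\leq C\Wc_k\ \text{for large }k,\qquad\sup_kk^2S_k<+\infty .
\end{equation}

(i) Take $\Sigma=[0,L]$ and $H_k=\nabla^2f(x_k)$. Here $\nabla f$ is globally $L$-Lipschitz, so $r_k+\norm{p_k}\leq C\sqrt{W_k}$ at every index. Hence there is $\eta_1>0$, depending only on the scheme, $L$ and $\omega$, such that $W_k\leq\eta_1$ implies \eqref{eq:regular}. Let $\eta=\eta_1/C$, with $C\geq1$ from Corollary~\ref{cor:apriori}. If $W_j\leq\eta$, induction shows that all indices $k\geq j$ are regular. The corollary and \eqref{eq:coercive} give \eqref{eq:quant} and \eqref{eq:goal}.

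(ii) Take $H_k=\nabla^2f(\bar x)$, and let $\Sigma$ be its spectrum together with $0$. By continuity of the Hessian at $\bar x$, an index is regular whenever $(x_k,u_k)$ is close enough to $(\bar x,0)$. The same induction applies, now using the second bound of Corollary~\ref{cor:apriori} with $x^\star=\bar x$ and $j=1$.

(iv) Take $H_k=Q$, and let $\Sigma$ be its spectrum together with $0$. All indices are regular, and Corollary~\ref{cor:apriori} applies directly.

(iii) Choose $H_k$, $\Sigma$ and $x^\star$ as in (ii). All large indices are regular, and $\Wc_k\to0$. By \eqref{eq:Wdec}, $\Wc_k$ is eventually nonincreasing, hence nonnegative, and so $\Wc_k\geq c\Gamma_k$. Then \eqref{eq:close} and Young's inequality give $W_k\leq C\Wc_k$. Since $(z_k)$ is bounded,
$$
\Ec_k\geq C^{-1}k^2W_k-Ck\sqrt{W_k}.
$$
Thus $k^2S_k\leq C(\Ec_k+C')$ for a suitable $C'$. By \eqref{eq:Edec},
$$
\Ec_{k+1}+C'\leq(1+Ck^{-2})(\Ec_k+C').
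$$
So $(\Ec_k)$ is bounded, and \eqref{eq:goal} follows.

We now deduce acceleration from \eqref{eq:goal}. First, $W_k=O(k^{-2})$ and $(x_k)$ is bounded. For every $x^\star\in X^\star$, the sequence $(\Ec_k)$ is therefore bounded and $\sum S_k<+\infty$. By \eqref{eq:Edec}, $(\Ec_k)$ converges and
$$
\sum_kk^2\Gamma_k<+\infty,\qquad\sum_k(\alpha-3)kW_k<+\infty .
$$
The first series and \eqref{eq:linear} give the summability of the gradients. If $\alpha>3$, the second series and the inequality $(k+1)^2\Wc_{k+1}\leq k^2\Wc_k+CkW_k$ show that $k^2\Wc_k$ converges. Its limit is zero because $\sum k\Wc_k<+\infty$. Hence $W_k=o(k^{-2})$.

Finally, let $x'$ and $x''$ be weak cluster points of $(x_k)$. Both are minimizers. Set $\xi_k=\inner{x_k}{x'-x''}$. We subtract the energies $\Ec_k$ anchored at these two points and use $k(u_k-p_k)\to0$. This shows that $k(\xi_{k+1}-\xi_k)+(\alpha-1)\xi_k$ converges, say to $(\alpha-1)\xi$. Then
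$$
\xi_{k+1}-\xi=\Bigl(1-\frac{\alpha-1}k\Bigr)(\xi_k-\xi)+o\Bigl(\frac1k\Bigr),
$$
which implies $\xi_k\to\xi$. Passing to the limit along the two subsequences gives $\norm{x'-x''}^2=0$. Thus $(x_k)$ converges weakly.
\end{proof}

%=====================================================
\section{Comparison of the parameter regions}\label{sec:comparison}
%=====================================================
\subsection{Periodic orbits and the sign of \texorpdfstring{$\gamma$}{gamma}}

Our counterexamples start from periodic orbits of the limit scheme. The following lemma transfers them to the scheme with variable coefficients.

\begin{lemma}\label{lem:shadow}
Let $\Hc$ be finite-dimensional. Suppose that the limit scheme has a periodic orbit such that $(\hat x_k)$, $(\hat u_k)$ and each $(\hat g_k^i)$ have mean zero, and that $f$ is affine near every stage point $\hat y_k^i$. Then, for all large $j$, the scheme \eqref{eq:scheme} has a trajectory with
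$$
\sup_{k\geq j}\bigl(\norm{x_k-\hat x_k}+\norm{u_k-\hat u_k}\bigr)=O(1/j).
$$
If $\nabla f$ is bounded and $a(k)\neq0$ for all $k$, this trajectory extends back to the index $1$.
\end{lemma}

\begin{proof}
Replace $g_k^i$ by $\hat g_k^i$ in the last two lines of \eqref{eq:scheme}. For $X_k=(x_k,u_k)^\top$, this gives the affine recurrence
$$
X_{k+1}=\begin{pmatrix}1&1\\0&a(k)\end{pmatrix}X_k+\sum_\zeta\zeta^kF_\zeta(k).
$$
Here $\zeta$ runs over finitely many roots of unity different from $1$, and $F_\zeta$ is smooth in $1/k$. Since $\zeta I-\Mm(0)$ is invertible, matching powers of $1/k$ gives a real approximate solution
$$
\sum_\zeta\zeta^k\bigl(X_{\zeta,0}+X_{\zeta,1}k^{-1}+X_{\zeta,2}k^{-2}\bigr)
$$
with residual at most $Ck^{-3}$. Its leading term is the periodic orbit.

Take the exact solution that agrees with it at a large index $j$. The difference $e_k$ of the velocities satisfies
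$$
\norm{e_{k+1}}\leq\Bigl(1-\frac5{2k}\Bigr)\norm{e_k}+Ck^{-3},
$$
so $\norm{e_k}\leq2Ck^{-2}$ by induction. The positions then differ by $O(1/j)$. For large $j$, all stage points stay in the neighborhoods where $\nabla f=\hat g_k^i$. This solution is therefore a trajectory of \eqref{eq:scheme}.

Under the last hypothesis, each step is an invertible linear map plus a bounded continuous map. It is surjective by Brouwer's theorem, which gives the extension.
\end{proof}

When $\gamma<0$, we build a function with one smoothed kink per step, placed so that the quadrature error cancels the dissipation.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Suppose first that $\Mm(\lambda)$ has spectral radius greater than one, and take $f(x)=\lambda\norm x^2/2$. Split the modal space as $E_+\oplus E_-$, where $E_+$ corresponds to the eigenvalues of largest modulus. In suitable norms, $\Mm(\lambda)$ expands by at least $\rho_+$ on $E_+$ and by at most $\rho_-$ on $E_-$, where $\rho_+>\max\{1,\rho_-\}$. The step matrices converge to $\Mm(\lambda)$. For large $k$, they thus preserve the cone $|z_-|\leq|z_+|$ and expand $|z_+|$ on it by a fixed factor greater than one. Any small nonzero state in this cone, at a large index, gives the required trajectory.

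Now let $\gamma<0$. Put $\bar c=\sum_i\theta_ic_i$ and
$$
K(t)=\sum_i\theta_i\bigl(\lfloor t-c_i\rfloor+1\bigr)-t\qquad(t\in\R).
$$
This function is $1$-periodic and right-continuous. It has slope $-1$ between upward jumps, maximum $\kappa$, and mean $1/2-\bar c$. From \eqref{eq:modal},
\begin{equation}\label{eq:det}
\det\Mm(\lambda)=1-\lambda\bigl(b-s(1-\bar c)\bigr)+O(\lambda^2).
\end{equation}
If $b<s(1-\bar c)$, the first case applies to every small $\lambda>0$. Otherwise,
$$
\inf K<\frac bs-\frac12<\kappa .
$$
As $K$ only jumps upward, it crosses this level downward at a point of continuity $t_0$. Thus $K(t_0)=b/s-1/2$, and $t_0-c_i\notin\Z$ whenever $\theta_i>0$.

\emph{The orbit.} For a small $\rho\in(0,1/4)$, set
$$
t_k^i=k+c_i+\tfrac12-t_0,\qquad
I_l=\bigl(l-\tfrac12+(-1)^l\rho,\ l+\tfrac12-(-1)^l\rho\bigr)\quad(l\in\Z).
$$
We fix $\rho$ so small that each $t_k^i$ lies in an interval $I_{l(k,i)}$, and that $l(k,i)=k-\lfloor t_0-c_i\rfloor$ when $\theta_i>0$. Then $l(k,i)-k$ is $2$-periodic in $k$, and
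$$
\sum_i\theta_i\bigl(l(k,i)-k\bigr)=1-t_0-K(t_0)=\frac32-t_0-\frac bs=:\Pi .
$$
Identify $\R^2$ with $\mathbb C$. For a large even integer $n$, put $\tau=2\pi/n$ and $\zeta=e^{\ii\tau}$, and prescribe
$$
\hat g_k^i:=\frac{\tau^2}s\zeta^{l(k,i)}
=\frac{\tau^2}s\Bigl(\bigl(1+O(\tau)\bigr)\zeta^k+O(\tau)(-\zeta)^k\Bigr).
$$
The two coefficients on the right are independent of $k$, and the second is zero when $\theta_i>0$. We solve the last two lines of the limit scheme for periodic sequences of mean zero. Since $\zeta-1=\ii\tau(1+\ii\tau/2+O(\tau^2))$, this gives
$$
\hat u_k=\ii\tau\zeta^k\Bigl(1+\ii\tau\bigl(\Pi-\tfrac12\bigr)+O(\tau^2)\Bigr),
\qquad
\hat x_k=\zeta^k\Bigl(1+\ii\tau\bigl(\Pi-1+\tfrac bs\bigr)\Bigr)+O(\tau^2).
$$
The corresponding stage points are $\hat y_k^i=e^{\ii\tau t_k^i}+O(\tau^2)$, uniformly in $k$.

\emph{The function.} Consider the coercive convex function
$$
f_0(x)=\frac{\tau^2}s\max_{l\in\Z/n\Z}\Bigl(\inner{\zeta^l}x-(-1)^l\frac{\rho\tau^2}2\Bigr).
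$$
Let $x=re^{\ii\tau t}$ with $r=1+O(\tau)$. Only indices within distance $2$ of $t$, modulo $n$, can be maximal. For these indices, the expression in parentheses equals
$$
r-\frac{\tau^2}2\Bigl((t-l)^2+(-1)^l\rho+O(\tau)\Bigr).
$$
For $t\in I_l$, the integer $l$ is the unique minimizer of $(t-l)^2+(-1)^l\rho$. The numbers $t_k^i$ take finitely many values modulo $2$. Hence there is $\rho_1>0$, independent of large $n$, such that $f_0$ is affine with gradient $\hat g_k^i$ on the ball of center $\hat y_k^i$ and radius $2\rho_1\tau$.

Let $f$ be the convolution of $f_0$ with a standard mollifier of radius $\rho_1\tau$. It is smooth, convex and coercive, and Lemma~\ref{lem:shadow} applies to it. Since $f_0$ is $\tau^2/s$-Lipschitz,
$$
|f-f_0|=O(\tau^3),\qquad\norm{\nabla^2f}=O(\tau),\qquad\norm{\nabla^3f}=O(1).
$$
Moreover, $f(\hat x_k)-f^\star=\tau^2/s+O(\tau^3)$ and $\hat u_k=O(\tau)$. For large $j$, the lemma thus gives a trajectory with
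$$
\frac{\tau^2}{2s}\leq f(x_k)-f^\star\leq W_k\leq C\tau^2\qquad(k\geq j).
$$
Replace $f$ by $x\mapsto\tau^{-1}f(\sqrt\tau x)$, and multiply the trajectory by $\tau^{-1/2}$. The Hessian is still $O(\tau)$, its Lipschitz constant is $O(\sqrt\tau)$, and the energy lies between $\tau/(2s)$ and $C\tau$. Taking $n$ large completes the proof.
\end{proof}

The two theorems also classify the schemes that are globally accelerated for small steps. For $t>0$, the \emph{scheme with step factor $t$} is obtained by multiplying $A_{il}(k)$, $b_i(k)$ and $s_i(k)$ by $t$.

\begin{corollary}\label{cor:classification}
\leavevmode
\begin{enumerate}[leftmargin=*,label=\textup{(\roman*)}]
\item If $\gamma>0$, there is $\eps>0$ such that, for every step factor $t\leq\eps/L$ and every $f$ with $L$-Lipschitz gradient, all trajectories are accelerated.
\item Suppose that $\gamma<0$ and that $a(k)\neq0$ for all $k$. For every step factor and every $L>0$, there are a $C^\infty$ convex function on $\R^2$, with a minimizer and an $L$-Lipschitz gradient, and a trajectory starting at $k=1$ such that $\liminf W_k>0$.
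\item If the limit scheme is symplectic, or is an integrator of order at least two for $\ddot x+\nabla f(x)=0$ with time step $\sqrt s$ and $u=\sqrt s\,\dot x$, then $\gamma<0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The step factor amounts to replacing $f$ by $tf$. Part (i) is Theorem~\ref{thm:main}(iv) with $Q=0$.

For (ii), the preceding proof provides either a Lipschitz function, or a quadratic with $\lambda$ as small as we wish. In the first case the trajectory extends back to $k=1$ by Lemma~\ref{lem:shadow}. In the second, all step matrices are invertible because $\inf_k|a(k)|>0$.

For (iii), a symplectic scheme has $\det\Mm\equiv1$, so $b=s(1-\bar c)$ by \eqref{eq:det}. Order two requires $b=s/2$ and $\bar c=1/2$ by Taylor expansion, which gives the same identity. In both cases $\gamma/s=\int_0^1K-\max K<0$, since $K$ is not constant.
\end{proof}

\begin{remark}
The sign of $\gamma$ is not determined by spectral stability. Consider
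$$
x_{k+1}=x_k+\Bigl(1-\frac\alpha k\Bigr)(x_k-x_{k-1})-\beta\sqrt s\bigl(\nabla f(x_k)-\nabla f(x_{k-1})\bigr)-s\nabla f(x_k).
$$
This scheme has $m=1$, $c_1=0$, $b=s+\beta\sqrt s$ and $\gamma=\beta\sqrt s-s/2$. Every $\lambda\in(0,L]$ is stable when $\beta>0$ and $(s+2\beta\sqrt s)L<4$. Nevertheless, Theorem~\ref{thm:sharp} applies whenever $\beta<\sqrt s/2$.
\end{remark}

\subsection{The spectral domain of IGAHD and its boundary}

The next proposition answers the first question of \cite{Adly}. On the boundary of the modal domain, the terms of order $1/k$ produce a power law.

\begin{proposition}\label{prop:boundary}
Apply \eqref{eq:igahd} to $f(x)=\lambda x^2/2$ on $\R$. Suppose that $q=s\lambda\in(0,1)$ and $d=\beta\sqrt s\,\lambda=\frac{4-3q}{2(1-q)}$. Set
$$
\nu=\frac{4\alpha(1-q)-4+3q}{4-q}.
$$
Then $x_k=O(k^\nu)$ for all initial data, and $\liminf k^{-\nu}|x_k|>0$ if $x_0>0>x_1$. In particular, all solutions tend to zero if and only if $q>(4\alpha-4)/(4\alpha-3)$.
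\end{proposition}

\begin{proof}
The sequence $\xi_k=(-1)^kx_k$ satisfies
$$
\xi_{k+1}=\Bigl(\frac q2+\frac{(1-q)\alpha}k\Bigr)\xi_k
+\Bigl(1-\frac q2+\frac{(1-q)(\alpha-d)}k\Bigr)\xi_{k-1}.
$$
Both coefficients are positive for $k\geq1$. Indeed, the second is a convex combination of $1-q/2$ and $(1-q)(\alpha-1)$. For $k\geq2$, the sequence $\chi_k=k^{-\nu}\xi_k$ therefore satisfies a two-term recurrence with positive coefficients, whose sum is
$$
1+\frac{(1-q)(2\alpha-d)-\nu(2-q/2)}k+O(k^{-2})=1+O(k^{-2}).
$$
The partial products of $\max\{1,\text{sum}\}$ are bounded, and those of $\min\{1,\text{sum}\}$ are bounded away from zero. Hence $\max\{|\chi_k|,|\chi_{k-1}|\}$ is bounded. If $\xi_0,\xi_1>0$, then $\min\{\chi_k,\chi_{k-1}\}$ is also bounded below by a positive constant.
\end{proof}

This supplies the necessity part of the result for IGAHD.

\begin{proof}[Proof of Theorem~\ref{thm:igahd}]
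(i) By \cite[Proposition~6.2]{Adly}, the roots of \eqref{eq:charpoly} lie in the open unit disc for all $\lambda\in(0,L]$ if and only if $\beta/\sqrt s<T(sL)$. Suppose that this holds. From \eqref{eq:igahd} and $\norm{\nabla f(x_j)}^2\leq2L(f(x_j)-f^\star)$, we get
$$
W_j\leq C\bigl(f(x_j)-f^\star+L\norm{x_j-x_{j-1}}^2\bigr).
$$
Since $\gamma>0$, Theorem~\ref{thm:main}(i) applies.

Conversely, let $\beta/\sqrt s\geq T(sL)$. The function $T$ is continuous and tends to $+\infty$ at $0$. So there is $q\in(0,\min\{sL,2/3\}]$ with $T(q)=\beta/\sqrt s$. Proposition~\ref{prop:boundary} applies to $\lambda=q/s\leq L$, and $(4-q)\nu\geq8-9q>0$. Hence arbitrarily small initial data produce unbounded sequences.

(ii) If $x_k\to\bar x$, then $y_k\to\bar x$ by \eqref{eq:igahd}. It follows that $\nabla f(\bar x)=0$ and $u_k\to0$. For $\lambda>0$, the polynomial \eqref{eq:charpoly} equals $q\neq0$ at $r=1$. A root on the unit circle must therefore be $-1$, or one of two conjugate roots with product $1$. These are the two cases in \eqref{eq:resonance}. Otherwise Theorem~\ref{thm:main}(iii) applies.
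\end{proof}

\begin{remark}
The principle also covers long steps. Let $\varrho=\beta/\sqrt s\in(1/2,9/2)$. The value of \eqref{eq:charpoly} at $-1$ is $4-(3+2\varrho)q+2\varrho q^2$. It is always positive, since its discriminant is $(2\varrho-1)(2\varrho-9)<0$. By the Jury criterion, stability reduces to $(1-q)(1-\varrho q)<1$, that is, $q<1+1/\varrho$. Thus Theorem~\ref{thm:main}(i) applies to IGAHD for every $s<3/L$, with a suitable $\beta$.
\end{remark}

%=====================================================
\section{Boundary cases and scope}\label{sec:scope}
%=====================================================
\paragraph{The energy threshold.}
It cannot be dropped from Theorem~\ref{thm:igahd}(i). For every $s\leq1/L$, the domain \eqref{eq:T} contains values of $\beta$ with $X:=(2\beta\sqrt s-s)/4>1/L$. Choose an even $C^\infty$ convex function on $\R$ with $f''\leq L$ and $f'=1$ on a neighborhood of $[X,+\infty)$. Substitution shows that
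$$
\hat x_k=(-1)^kX,\qquad\hat u_k=(-1)^{k+1}\frac s2,\qquad\hat y_k=(-1)^{k+1}(X+s)
$$
is an orbit of the limit scheme. Lemma~\ref{lem:shadow} gives a nonconvergent IGAHD trajectory starting at a large index, and starting at $k=1$ if $\alpha$ is not an integer. Replacing $f$ by $t^2f(\cdot/t)$ with $t\to0$ makes its energy arbitrarily small without changing $L$. So $\eta$ must depend on the modulus $\omega$.

\paragraph{Resonant curvatures.}
An exception is needed in Theorem~\ref{thm:igahd}(ii). In Proposition~\ref{prop:boundary}, one always has $\nu>-1/3$, and $\nu<0$ for $q$ close to $1$. For such $q$ the iterates converge, but the residual may decay more slowly than $k^{-2/3}$.

\paragraph{Cases not covered.}
We do not decide the case $\gamma=0$. For schemes other than IGAHD, we also do not decide the case where the largest spectral radius on $(0,L]$ equals one and is attained. The constants $\eta$ and $C$ come from a compactness argument and are not explicit. No uniformity is claimed near the boundary of the spectral domain.

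\paragraph{Scope and attribution.}
The algorithm IGAHD comes from \cite{AFCR}, and its spectral domain from \cite{Adly}. The anchor terms in $\Ec_k$ follow the energies of \cite{SBC,AFCR,ACFR}, and the passage from $O(k^{-2})$ to $o(k^{-2})$ follows \cite{AP}. Subtracting two energies to prove convergence at $\alpha=3$ is the idea of \cite{JangRyu,BFN}. Parameter-dependent quadratic Lyapunov functions are classical for slowly varying, uniformly stable systems \cite{Desoer}. Cycles on roots of unity, with smoothing and dilation, were used for the heavy ball in \cite{GTD}. The contributions here are the gradient recurrence of Proposition~\ref{prop:linear}, the number $\gamma$, and the resulting theorems.

%=====================================================
\section{Conclusion}\label{sec:conclusion}
%=====================================================
For the schemes \eqref{eq:scheme} with $\gamma>0$, stability on quadratics implies local acceleration on $C^2$ convex functions, however degenerate the minimizers are. For $\gamma<0$, there are counterexamples of arbitrarily small energy at every step size. IGAHD always has $\gamma>0$. Its spectral domain is therefore exactly its domain of accelerated convergence from small energy on convex functions with a uniformly continuous Hessian.

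Two problems remain. One is the equality case $\gamma=0$. The other is to find the largest admissible energy threshold for functions with a Lipschitz Hessian.

\end{document}
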